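# THE DISCRETE PARAMETER STOCHASTIC MAXIMUM PRINCIPLE WITHOUT DIRECTIONAL CONVEXITY: FINITE CONTROL SETS AND A CHARACTERIZATION OF GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider one step of a stochastic control problem. A control $u$ is chosen from a compact set $U$ at a cost $c_u$, and the state moves to the random vector $Z_u=x+f(x,u,\xi)$. For a given terminal cost $\varphi$, we wish to minimize

$$J(u)=c_u+E\varphi(Z_u). \tag{1.1}$$

Kushner's stochastic maximum principle ([12], Theorem 5.1) asserts in this case that an optimal $\hat u$ satisfies

$$D(\hat u,v)\equiv c_v-c_{\hat u}+E\,\nabla\varphi(Z_{\hat u})\cdot(Z_v-Z_{\hat u})\ge 0\qquad\text{for all } v\in U. \tag{1.2}$$

Its main hypothesis is *directional convexity*: for all $u',u''$ and $0\le\lambda\le1$ there is a $u$ with

$$Z_u=\lambda Z_{u'}+(1-\lambda)Z_{u''}\ \text{ with probability 1},\qquad c_u\le\lambda c_{u'}+(1-\lambda)c_{u''}. \tag{1.3}$$

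We ask how far (1.3) can be weakened. Call the system *universal* if (1.2) holds at every optimal control for every smooth $\varphi$ of polynomial growth. Without noise, a system is universal exactly when it is directionally convex. With noise, (1.1) depends only on the separate laws of the $Z_u$, while (1.2) and (1.3) depend on their joint law. The answer is then quite different.

(a) Every universal system satisfies (1.3) in the mean (Theorem 2.1).

(b) A system with finitely many controls can be universal. Take finitely many scalar laws with exponential moments, a common mean and distinct variances. After they are convolved with one suitable noise law, they can be coupled so that, with no control cost, $D(u,v)=(1\pm\delta)[J(v)-J(u)]$ for all $\varphi$. The maximum principle is then necessary *and sufficient* for optimality. The conditions on the means and variances are necessary if every pair of controls is to form a universal system (Theorem 3.1).

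(c) Let $Z_u=b_u+\sigma_u\xi$, where $\sigma_u>0$ is a scalar and $\xi$ is a nonconstant vector with all moments. Then (1.3) is necessary for universality if and only if the law of $\xi$ is not stationary for a random affine motion with bounded jumps (Theorem 4.1).

(d) For the same systems, if the control set is small, or if (1.2) is required at all local solutions, then (1.3) is necessary if and only if $\xi$ is not Gaussian (Theorem 5.1). For standard Gaussian $\xi$ and no control cost, the system is universal exactly when the set of pairs $(b_u,\sigma_u)$ contains the parabolic boundary of its convex hull (Theorem 5.2).

The necessity statements use only unconstrained one step problems, so they also limit any more general theorem. The sufficiency statements concern problems without state constraints. Section 6 extends (b) to any number of stages under full information.

Convexity conditions of the type (1.3) are due, in the deterministic case, to Halkin [7] and Holtzman [8]. The later stochastic results known to us keep such a condition [1], or give first order conditions on convex control sets [6], [17]. Convexity can be avoided in continuous time, with a second order term in the Hamiltonian [14], and approximately for deterministic systems with short steps [13]. The deterministic case of Theorem 2.1 is a standard convexity argument. We know of no earlier stochastic converse to the theorem in [12], and of no earlier example like (b).

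Several tools are borrowed. Identity (3.1) is in the spirit of the Stein couplings of [3]. Section 4 uses a differentiable version of the alternative between peak functions and representing measures [2], together with the form of generators in [4]. Section 5 uses Stein's characterization of the normal law [15] and a case of Jones's Runge theorem for the heat equation [10].

## 2. Definitions and a general lower bound

Let $\Phi$ be the space of real $C^\infty$ functions on $R^n$ which, with each of their derivatives, have at most polynomial growth.

ASSUMPTION 2.1. *The set $U$ is a compact metric space, $c_u$ is continuous, and $u\mapsto Z_u$ is continuous into $L_q$ for every $q<\infty$.*

This assumption is in force throughout. It ensures that optimal controls exist.

DEFINITION 2.1. *The system is universal if, for each $\varphi\in\Phi$, every minimizer $\hat u$ of* (1.1) *satisfies* (1.2).

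Let $\mathscr K$ denote the closed convex hull of $\{(Z_u,c_u)\}$ in $L_2\times R$. It is compact.

LEMMA 2.1. *Let $\varphi\in\Phi$ have a bounded Hessian with $\nabla^2\varphi\ge2\varepsilon I$, where $\varepsilon>0$. If $\hat u$ satisfies* (1.2)*, then $(Z_{\hat u},c_{\hat u})$ is the only minimizer of $c+E\varphi(Z)$ on $\mathscr K$.*

PROOF. Inequality (1.2) is affine and continuous in $(Z_v,c_v)$, so it extends to $\mathscr K$. Taylor's formula then gives $c+E\varphi(Z)\ge J(\hat u)+\varepsilon E|Z-Z_{\hat u}|^2$ on $\mathscr K$. *Q.E.D.*

THEOREM 2.1. *In a universal system, for all $u',u''$ and $0\le\lambda\le1$, there is a $u$ with*

$$EZ_u=\lambda EZ_{u'}+(1-\lambda)EZ_{u''},\qquad c_u\le\lambda c_{u'}+(1-\lambda)c_{u''}. \tag{2.1}$$

*In particular, a deterministic universal system is directionally convex.*

PROOF. Fix $\varepsilon>0$. The function

$$F(m)=\min\{c+\varepsilon E|Z|^2:(Z,c)\in\mathscr K,\ EZ=m\}$$

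is convex on $\mathscr M=\{EZ:(Z,c)\in\mathscr K\}$. At a point $m$ of the relative interior of $\mathscr M$ it has a subgradient $a$. Put $\varphi(z)=\varepsilon|z|^2-a\cdot z$. Some minimizer of $c+E\varphi(Z)$ on $\mathscr K$ then has mean $m$. By Lemma 2.1, this minimizer is $(Z_u,c_u)$ for an optimal $u$.

Thus, if $(Z,c)\in\mathscr K$ and $EZ$ is in the relative interior of $\mathscr M$, there is a $u$ with $EZ_u=EZ$ and $c_u\le c+\varepsilon E|Z|^2$. Such pairs $(Z,c)$ are dense in $\mathscr K$. Since $\varepsilon$ is arbitrary and $U$ is compact, (2.1) follows. *Q.E.D.*

## 3. An exact maximum principle when the control set is finite

3.1. *Assumptions and notation.* Let $n=1$ and $U=\{1,\cdots,N\}$, with $N\ge2$. Let $\nu_1,\cdots,\nu_N$ be distinct laws whose moment generating functions $L_u(\zeta)$ are finite near $\zeta=0$, and let $s_u$ be their variances.

A *realization with added noise* is a random vector $(Z_1,\cdots,Z_N)$ in which $Z_u$ has the law $\nu_u*\omega$. Here $\omega$ has all moments and does not depend on $u$. This vector plays the part of $\xi$, and the control selects one of its components.

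THEOREM 3.1. *The following statements are equivalent.*

(i) *There is a realization with added noise in which every nonempty subset of $U$ forms a universal system.*

(ii) *The $\nu_u$ have a common mean and distinct variances, and $c_u\le c_v$ whenever $s_u<s_v$.*

*If* (ii) *holds and $0<\delta<1$, the realization can be chosen so that each $Z_u$ has a density and*

$$E\varphi'(Z_u)(Z_v-Z_u)=a_{uv}[E\varphi(Z_v)-E\varphi(Z_u)],\qquad a_{uv}=1-\delta\operatorname{sgn}(s_v-s_u), \tag{3.1}$$

*for all $u,v$ and every locally Lipschitz $\varphi$ whose derivative has polynomial growth.*

The added noise will be a dilation of the following density.

LEMMA 3.1. *There are a smooth positive probability density $\rho$ with all moments, and a constant $K$, such that $|\rho^{(j)}|\le K^j\rho$ for all $j\ge0$.*

PROOF. Take an even, compactly supported Gevrey function of order $3/2$ which equals 1 near the origin ([9], Chapter 1). It is the Fourier transform of a real function $\kappa$ with $|\kappa(y)|+|\kappa'(y)|\le C\exp(-c|y|^{2/3})$.

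Put $\tau(y)=\exp(-|y|^{1/2})$, and let $\rho$ be $\tau*\kappa^2$, normalized to have integral 1. Since

$$\tau(x)\tau(y)\le\tau(x-y)\le\tau(x)/\tau(y), \tag{3.2}$$

the ratio $\rho/\tau$ lies between two positive constants.

The Fourier transform of $\rho$ has compact support. Hence $\rho=\rho*\kappa_R$ for large $R$, where $\kappa_R(y)=R\kappa(Ry)$, and so $\rho^{(j+1)}=\rho^{(j)}*\kappa_R'$. By (3.2), each differentiation multiplies $\sup|\rho^{(j)}|/\tau$ by at most $\int|\kappa_R'|/\tau<\infty$. *Q.E.D.*

The bound gives $|\theta|^j|\hat\rho(\theta)|\le K^j$ for all $j$. Thus the characteristic function $\hat\rho$ vanishes for $|\theta|>K$.

3.2. *Proof of Theorem* 3.1. Assume (i), and fix $u\ne v$. The laws of $Z_u$ and $Z_v$ differ, since $\hat\omega\ne0$ near the origin and $L_u,L_v$ are analytic. Apply Lemma 2.1 to the subsystem $\{u,v\}$. It shows that no $\varphi$ of the kind allowed there can give $J(u)=J(v)$. We check that any failure of (ii) produces such a tie.

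If the means differ, take $\varphi=z^2+az$ with a suitable $a$. If the means and variances agree, choose $\chi\in C_0^\infty$ with $E\chi(Z_v)-E\chi(Z_u)=c_u-c_v$, and take $\varphi=\chi+Rz^2$ with $R$ large. If the means agree, $s_u<s_v$ and $c_u>c_v$, take a suitable positive multiple of $z^2$. Hence (ii) holds.

Now assume (ii), and number the controls so that $s_1<\cdots<s_N$. We seek the realization in the form $Z_u=Y+M_u$. Let $M_1=0$, and let the increments $M_u-M_{u-1}$ be independent and uniform on intervals centered at zero, with variances $\delta(s_u-s_{u-1})$. Denote the law of $M$ by $\pi$. It remains to choose the conditional law of $Y$ given $M$.

*The equations.* Write $e_u=\exp(\zeta m_u)$ and $d_{uv}=m_v-m_u$. For a function $w(\zeta,m)$ to be determined, write $\langle F\rangle=\int Fw\,d\pi$. We impose the $N^2$ conditions

$$\begin{aligned}
\langle1\rangle&=L_1,\\
\langle\zeta^{-1}(e_u-1)\rangle&=\zeta^{-1}(L_u-L_1), && u\ge2,\\
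\langle\zeta^{-1}d_{uv}(e_v-e_u)\rangle&=2\delta\zeta^{-2}(L_v-L_u), && u<v,\\
\langle\zeta^{-3}[\zeta d_{uv}(e_u+e_v)-2(e_v-e_u)]\rangle&=0, && u<v.
\end{aligned} \tag{3.3}$$

Call the functions inside the angle brackets $F_l(\zeta,m)$. They are entire in $\zeta$, and at $\zeta=0$ they equal

$$1,\qquad m_u,\qquad d_{uv}^2,\qquad d_{uv}^3/6. \tag{3.4}$$

Because the means agree, the right sides of (3.3) are analytic near zero. Their values at zero are $1$, $0$, $\delta(s_v-s_u)$ and $0$. These are precisely the $\pi$ integrals of (3.4).

The polynomials (3.4) in $m_2,\cdots,m_N$ are linearly independent. Indeed, for $2\le u<v$, the operator $\partial^2/\partial m_u\partial m_v$ annihilates all of them except $d_{uv}^2$ and $d_{uv}^3/6$, whose images are independent. The remaining polynomials are multiples of distinct monomials. Since $\pi$ has a density in $m_2,\cdots,m_N$, their Gram matrix is nonsingular.

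The matrix $\int F_l(\zeta,m)F_{l'}(0,m)\,d\pi$ is therefore invertible for small $\zeta$. So (3.3) has a unique solution of the form $w=\sum_l\alpha_l(\zeta)F_l(0,m)$. It is analytic near zero, is real for real $\zeta$, and satisfies $w(0,m)=1$. As $\pi$ has bounded support, there is a $K_1$ such that, on that support,

$$w(\zeta,m)=1+\sum_{j\ge1}w_j(m)\zeta^j,\qquad |w_j(m)|\le K_1^j. \tag{3.5}$$

The first two lines of (3.3) give the first identity below. Adding and subtracting the last two lines, after clearing the powers of $\zeta$, then gives the second:

$$\langle e_u\rangle=L_u,\qquad \langle\zeta(m_v-m_u)e_u\rangle=a_{uv}(L_v-L_u)\qquad\text{for all }u,v. \tag{3.6}$$

*The conditional law.* Put $\rho_\varepsilon(y)=\varepsilon\rho(\varepsilon y)$. Take $\varepsilon$ so small that $KK_1\varepsilon\le1/3$ and that (3.5) and (3.6) hold for $|\zeta|\le K\varepsilon$. Define

$$r(y\mid m)=\rho_\varepsilon(y)+\sum_{j\ge1}(-1)^jw_j(m)\rho_\varepsilon^{(j)}(y). \tag{3.7}$$

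By Lemma 3.1, the sum is at most $\rho_\varepsilon/2$ in absolute value, and its integral is zero. Thus $r$ is a probability density in $y$. We take it as the conditional density of $Y$. Each $Z_u$ then has a density and all moments.

With $\zeta=i\theta$, the characteristic function of (3.7) is $w(\zeta,m)\hat\rho_\varepsilon(\theta)$ for $|\theta|\le K\varepsilon$, and is zero otherwise. Hence (3.6) gives, for all real $\theta$,

$$Ee^{\zeta Z_u}=\hat\rho_\varepsilon(\theta)L_u(\zeta),\qquad E\,\zeta(Z_v-Z_u)e^{\zeta Z_u}=a_{uv}\big(Ee^{\zeta Z_v}-Ee^{\zeta Z_u}\big).$$

The first identity says that $Z_u$ has the law $\nu_u*\rho_\varepsilon$. By uniqueness of Fourier transforms, the second says that

$$E[Z_v-Z_u;\ Z_u\in dz]=a_{uv}\big(P\{Z_u\le z\}-P\{Z_v\le z\}\big)\,dz.$$

Integrating $\varphi'$ against both sides yields (3.1).

Finally, (3.1) and the ordering of the $c_u$ give

$$D(u,v)=a_{uv}[J(v)-J(u)]+\delta|c_v-c_u|. \tag{3.8}$$

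Since $a_{uv}>0$, statement (i) follows. *Q.E.D.*

3.3. *Convexification changes the problem.* Let $c\equiv0$. By (3.8), condition (1.2) is equivalent to optimality. This cannot be deduced by applying the theorem of [12] to the convex hull of the system.

To see this, choose a nonconstant even polynomial $\varphi$ with $E\varphi(Z_u)=0$ for every $u$. Then $E\varphi(Z_1+\lambda(Z_2-Z_1))$ is a polynomial in $\lambda$ of the same degree as $\varphi$. For one of the costs $\pm\varphi$ it is negative somewhere in $(0,1)$. For that cost, the convexified problem has a strictly smaller minimum.

3.4. *The added noise cannot be omitted.* Let $N=2$, $c\equiv0$, and let $\nu_1,\nu_2$ be centered normal laws with $s_1<s_2$. Suppose that $\omega$ has an everywhere finite moment generating function, as it does when no noise is added. Then no realization is universal.

Otherwise, put $\Delta(\varphi)=E\varphi(Z_2)-E\varphi(Z_1)$. Then $\Delta(\varphi)\le0$ implies $E\varphi'(Z_2)(Z_2-Z_1)\le0$, so the latter functional equals $a\Delta(\varphi)$ for a constant $a\ge0$. This identity extends from polynomials to $\varphi=e^{\theta z}$ by dominated convergence.

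Put $R=Ee^{\theta Z_1}/Ee^{\theta Z_2}$. Jensen's inequality, under the measure with density proportional to $e^{\theta Z_2}$, gives $R\ge e^{-a(1-R)}\ge e^{-a}$. But $R=\exp[-(s_2-s_1)\theta^2/2]$ tends to zero as $\theta\to\infty$.

## 4. The necessity of directional convexity when the noise enters linearly

4.1. *Assumptions and notation.* In this section and the next,

$$Z_u=b_u+\sigma_u\xi,\qquad g_u=(b_u,\sigma_u)\in G\equiv R^n\times(0,\infty). \tag{4.1}$$

This is a case of the form (3.27) in [12]. The vector $\xi$ is nonconstant and has all moments. After a linear change of $b$, we may assume $E\xi=0$.

For $\varphi\in\Phi$, put $\psi_\varphi(b,\sigma)=E\varphi(b+\sigma\xi)$. Then

$$J(u)=c_u+\psi_\varphi(g_u),\qquad D(u,v)=c_v-c_u+\nabla\psi_\varphi(g_u)\cdot(g_v-g_u). \tag{4.2}$$

Let $e=(0,1)$. Composition of the maps $z\mapsto b+\sigma z$ makes $G$ a group, with product $g\circ h=g+\sigma(h-e)$ for $g=(b,\sigma)$. For fixed $g$, the function $h\mapsto\psi_\varphi(g\circ h)$ is again of the form $\psi_{\tilde\varphi}$, with $\tilde\varphi(z)=\varphi(b+\sigma z)$.

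DEFINITION 4.1. *A generator is a functional*

$$AF=\beta\cdot\nabla F(e)+\operatorname{tr}C\nabla^2F(e)+\int[F(h)-F(e)-\nabla F(e)\cdot(h-e)]\,\nu(dh). \tag{4.3}$$

*Here $C$ is nonnegative definite, $\nu$ is a measure carried by a compact subset of $G$, and*

$$0<\gamma\equiv2\operatorname{tr}C+\int|h-e|^2\,d\nu<\infty.$$

*We call $\xi$ affinely stationary if some generator satisfies $A\psi_\varphi=0$ for all $\varphi\in\Phi$.*

EXAMPLE 4.1. Suppose that $\xi$ has the law of $\tilde b+\tilde\sigma\xi$, where $\tilde g=(\tilde b,\tilde\sigma)$ is independent of $\xi$, lies in a compact subset of $G$, and is not almost surely $e$. Such laws are known as perpetuities [16]. They are affinely stationary, with $AF=EF(\tilde g)-F(e)$. The uniform law on $[-1,1]$ is an example, with $\tilde g=(\pm\frac12,\frac12)$.

A Gaussian $\xi$ with covariance $\Sigma$ is also affinely stationary, since each $\psi=\psi_\varphi$ satisfies

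$$\partial\psi/\partial\sigma=\sigma\operatorname{tr}\Sigma\nabla_b^2\psi. \tag{4.4}$$

EXAMPLE 4.2. If $\xi$ takes finitely many values $z_l$, it is not affinely stationary. Take $\varphi=\prod_l|z-z_l|^2$. Then $\psi_\varphi$ is nonnegative, vanishes only at $e$, and has a positive definite Hessian there. Hence $A\psi_\varphi>0$ for every generator.

THEOREM 4.1. *Every universal system of the form* (4.1) *is directionally convex if and only if $\xi$ is not affinely stationary.*

PROOF. Suppose that $\xi$ is not affinely stationary. We first show that, for each compact convex neighborhood $B\subset G$ of $e$, there is a $\psi_0=\psi_{\varphi_0}$ with

$$\psi_0(e)=0,\qquad\nabla\psi_0(e)=0,\qquad\psi_0(h)\ge|h-e|^2\ \text{ on }B. \tag{4.5}$$

Let $T$ be the compact set of pairs $(r,\eta)$ with $r\ge0$, $|\eta|=1$ and $e+r\eta\in B$. Define the continuous function

$$Q_\varphi(r,\eta)=r^{-2}[\psi_\varphi(e+r\eta)-\psi_\varphi(e)-r\nabla\psi_\varphi(e)\cdot\eta]$$

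on $T$, with the value $\frac12\eta\cdot\nabla^2\psi_\varphi(e)\eta$ at $r=0$. Let $\Phi_0=\{\varphi:\nabla\psi_\varphi(e)=0\}$.

Suppose that no $Q_\varphi$ with $\varphi\in\Phi_0$ is strictly positive. By the Hahn–Banach theorem, some probability measure $m$ on $T$ annihilates all these functions. The functional $\int Q_\varphi\,dm$ vanishes on $\Phi_0$, so it equals $-\beta\cdot\nabla\psi_\varphi(e)$ for some $\beta$.

Now put $C=\frac12\int_{r=0}\eta\eta^T\,dm$, and let $\nu$ be the image of $r^{-2}m$, restricted to $r>0$, under $(r,\eta)\mapsto e+r\eta$. This gives a generator with $\gamma=1$ which annihilates every $\psi_\varphi$, contrary to assumption. Thus some $Q_\varphi$ with $\varphi\in\Phi_0$ is strictly positive. Subtracting a constant from $\varphi$ and rescaling gives (4.5).

Let the system be universal. Let $F$ be any smooth function on $R^{n+1}$, and let $\hat u$ minimize $c_u+F(g_u)$. Write $\hat g=g_{\hat u}$. Quadratic costs give the functions

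$$\psi_1=\alpha(|b|^2+\sigma^2E|\xi|^2)+a\cdot b+a_0,$$

and we choose $\psi_1$ to have the same value and gradient as $F$ at $\hat g$. Choose $B$ to contain every $\hat g^{-1}\circ g_u$. By (4.5) and Taylor's formula, for large $R$ the function

$$\psi(g)=\psi_1(g)+R\psi_0(\hat g^{-1}\circ g) \tag{4.6}$$

is at least $F(g)$ at every $g_u$. It has the same value and gradient as $F$ at $\hat g$, and it is of the form $\psi_\varphi$.

Hence $\hat u$ is optimal for $\varphi$, and (4.2) gives $c_v-c_{\hat u}+\nabla F(\hat g)\cdot(g_v-\hat g)\ge0$ for all $v$. The deterministic system $(g_u,c_u)$ is therefore universal. By Theorem 2.1 it is directionally convex, which implies (1.3).

Conversely, suppose that a generator $A$ annihilates every $\psi_\varphi$. Let $\mathscr AF(g)$ be the result of applying $A$ to $h\mapsto F(g\circ h)$. Then $\mathscr A\psi_\varphi\equiv0$. For $q(g)=|g-e|^2$ we have

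$$\mathscr Aq(g)=2\sigma\beta\cdot(g-e)+\sigma^2\gamma,$$

which is positive on a small open ball $O$ about $e$.

Let $B\subset G$ be a compact convex set whose interior contains $\bar O$ and all $g\circ h$ with $g\in O$ and $h\in\operatorname{supp}\nu$. Take $U=B\setminus O$, $g_u=u$ and $c\equiv0$. This system is not directionally convex.

If a smooth $F$ attains its minimum over $B$ at $g\in O$, then $\mathscr AF(g)\ge0$ by (4.3). For $\varepsilon>0$, therefore, $\psi_\varphi-\varepsilon q$ has no minimizer in $O$. Letting $\varepsilon\to0$ gives $\min_U\psi_\varphi=\min_B\psi_\varphi$. An optimal control thus minimizes $\psi_\varphi$ over the convex set $B$, and (1.2) follows from (4.2). *Q.E.D.*

## 5. The Gaussian case

The necessary conditions of [12] are derived for local solutions. Here $\hat u$ is a *local solution* if it minimizes $J$ among those $u$ for which $(g_u,c_u)$ lies in some neighborhood of $(g_{\hat u},c_{\hat u})$.

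THEOREM 5.1. *Under the assumptions of Section* 4.1*, the following statements are equivalent.*

(i) *The vector $\xi$ is not Gaussian.*

(ii) *A system* (4.1) *is directionally convex whenever* (1.2) *holds at all of its local solutions for all $\varphi\in\Phi$.*

(iii) *There is an $r>0$ such that every universal system* (4.1) *with $|g_v-g_u|\le r\sigma_u$ for all $u,v$ is directionally convex.*

PROOF. Suppose that some $\varphi\in\Phi_0$ has $\nabla^2\psi_\varphi(e)$ positive definite. Then (4.5) can be met on a ball of some radius $r$. Note that $|\hat g^{-1}\circ g-e|=|g-\hat g|/\hat\sigma$. The construction (4.6) therefore makes $\hat u$ a local solution, and makes it optimal under the restriction in (iii). The argument following (4.6) then proves (ii) and (iii).

Suppose that there is no such $\varphi$. We show that $\xi$ is Gaussian. Separation in the space of symmetric matrices gives a nonzero, nonnegative definite $C$ with $\operatorname{tr}C\nabla^2\psi_\varphi(e)=0$ on $\Phi_0$. As before, this trace is a linear function of $\nabla\psi_\varphi(e)$ on all of $\Phi$. Write $C$ as a sum of outer squares of vectors $(a_j,t_j)\in R^n\times R$. Then, for some $\alpha$ and $\beta_0$,

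$$E\sum_j(a_j+t_j\xi)\cdot\nabla^2\varphi(\xi)(a_j+t_j\xi)=E(\alpha\xi+\beta_0)\cdot\nabla\varphi(\xi). \tag{5.1}$$

Linear $\varphi$ give $\beta_0=0$, and $\varphi=|z|^2$ gives $\alpha>0$.

Assume that $t^2\equiv\sum t_j^2>0$. Let $X$ be a nonconstant coordinate of $\xi$. For $\varphi$ depending on that coordinate alone, (5.1) reads $Eq(X)\varphi''(X)=\alpha EX\varphi'(X)$. Here $q$ is a nonnegative quadratic with leading coefficient $t^2$, so $q(x)\ge t^2(x-x_0)^2$ for some $x_0$.

Put $Y=X-x_0$ and $\varphi'(x)=(x-x_0)^{2l+1}$. Since $E|Y|^{2l+1}\le EY^{2l+2}/\|Y\|_2$, we obtain

$$(2l+1)t^2\le\alpha\,(1+|x_0|/\|Y\|_2)$$

for every $l$, which is impossible.

Thus all $t_j=0$. Apply (5.1) to the real and imaginary parts of $e^{i\theta\cdot z}$. The characteristic function $h$ of $\xi$ then satisfies

$$\alpha\,\theta\cdot\nabla h(\theta)=-\sum_j(a_j\cdot\theta)^2h(\theta).$$

Integration along rays shows that $\xi$ is Gaussian. Hence (i) implies (ii) and (iii).

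Finally, let $\xi$ be Gaussian. Let $U$ be an arbitrarily small closed ball about $e$, with $g_u=u$. Put $c=\sigma+\varepsilon\chi$, where $\chi\ge0$ is smooth, is not identically zero, and vanishes near the boundary of $U$. Then $c$ is not convex, so (1.3) fails.

At an interior local minimum of $c+\psi_\varphi$, equation (4.4) would give $\partial c/\partial\sigma\le\sigma\operatorname{tr}\Sigma\nabla_b^2c$. For small $\varepsilon$ this is false throughout $U$. Every local solution is therefore on the boundary, near which $c=\sigma$. The first order condition there gives (1.2) with $\sigma$ in place of $c$. Since $c\ge\sigma$, with equality at the solution, (1.2) itself holds. Thus (ii) and (iii) both fail. *Q.E.D.*

The moments of $\xi$ enter this proof in an essential way. Student's laws, like other Pearson laws, satisfy identities of the type (5.1) for compactly supported $\varphi$; see [5].

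5.1. *The exact condition when there is no control cost.* Let $\xi$ be standard normal and $c\equiv0$. Let $S=\{g_u\}$, and let $B$ be its convex hull. Write $B_s=\{b:(b,s)\in B\}$, and let $\sigma_-,\sigma_+$ be the least and greatest values of $\sigma$ on $S$.

The *parabolic boundary* of $B$ consists of the points of $B$ with $\sigma=\sigma_-$, together with all $(b,s)$ for which $b$ is a boundary point of $B_s$ in $R^n$.

THEOREM 5.2. *For standard normal $\xi$ and $c\equiv0$, the system* (4.1) *is universal if and only if $S$ contains the parabolic boundary of $B$.*

For example, when $n=1$, a circle is universal. So is the union of the bottom and the two vertical sides of a rectangle. The union of the top and the two vertical sides is not.

For the proof, define the heat kernel with pole $(y,s)$ by

$$\Gamma_y(b,\sigma)=(\sigma^2-s^2)^{-n/2}\exp\Big\{-\frac{|b-y|^2}{2(\sigma^2-s^2)}\Big\}\quad\text{for }\sigma>s,$$

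and $\Gamma_y=0$ otherwise. Away from its pole, it is a smooth solution of the heat equation in $b$ and $t=\sigma^2/2$.

We use Malgrange's theorem ([11]; [9], Theorem 7.3.6). On a convex open set, every smooth solution of a constant coefficient equation is a $C^\infty$ limit of linear combinations of solutions of the form polynomial times exponential.

For the heat equation, polynomial solutions suffice. Indeed, group the Taylor series of an entire solution by weight, giving $b$ weight 1 and $t$ weight 2. Each group is a solution. A real polynomial solution equals $\psi_\varphi$, where $\varphi$ is its restriction to $t=0$.

LEMMA 5.1. *Suppose that the ray $\{(y+r\eta,s):r\ge0\}$, with $|\eta|=1$, does not meet $S$. Then there are $\varphi_j\in\Phi$ such that $\psi_{\varphi_j}\to\Gamma_y$ and $\nabla\psi_{\varphi_j}\to\nabla\Gamma_y$, uniformly on $S$.*

PROOF. Let $\Lambda$ be a continuous linear functional of the pair $(F,\nabla F)|_S$ which annihilates every $\psi_\varphi$. For large $r$, the pole of $\Gamma_{y+r\eta}$ lies outside an open half space $\{\eta\cdot b<R\}$ containing $S$. Malgrange's theorem then gives $\Lambda\Gamma_{y+r\eta}=0$.

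The ray is at a positive distance from $S$. Let $r$ range over a small complex disk about a point of $[0,\infty)$. At points of $S$ with $\sigma$ near $s$, the real part of $\sum_l(b_l-y_l-r\eta_l)^2$ then has a positive lower bound. So the kernel and its gradient are holomorphic in $r$ and uniformly bounded on $S$.

Hence $\Lambda\Gamma_{y+r\eta}$ is analytic along $[0,\infty)$, and it vanishes at $r=0$. The Hahn–Banach theorem completes the proof. *Q.E.D.*

PROOF OF THEOREM 5.2. Suppose that $S$ contains the parabolic boundary. Let $\psi=\psi_\varphi$ and $\varepsilon>0$. Suppose that $\psi+\varepsilon\sigma$ is least over $B$ at a point off the parabolic boundary. There $\nabla_b\psi=0$ and $\nabla_b^2\psi\ge0$, so $\partial\psi/\partial\sigma\ge0$ by (4.4). Moving toward a point of $B$ with $\sigma=\sigma_-$ then lowers $\psi+\varepsilon\sigma$, a contradiction. Letting $\varepsilon\to0$ gives $\min_S\psi=\min_B\psi$, and (1.2) follows.

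Conversely, let the system be universal. If $(y,\sigma_-)\in B$, take $\varphi=|z-y|^2$. Then $\psi_\varphi=|b-y|^2+n\sigma^2$ is least over $B$ at $(y,\sigma_-)$. By Lemma 2.1, this point is in $S$.

Next let $s<\sigma_+$, let $y$ be a boundary point of $B_s$, and suppose that $(y,s)\notin S$. Lemma 5.1 applies, with $\eta$ an outward normal to $B_s$ at $y$. Let $g_j$ be optimal for the cost $-\varphi_j$. A subsequence converges to a point $\hat g=(b,\sigma)$ which maximizes $\Gamma_y$ on $S$. Since $s<\sigma_+$, the maximum is positive, and so $\sigma>s$.

Inequality (1.2) extends from $S$ to $B$. Evaluating it at $(y,s)$ and passing to the limit gives $\nabla\Gamma_y(\hat g)\cdot(\hat g-(y,s))\ge0$. But direct differentiation gives

$$\frac{\nabla\Gamma_y(\hat g)\cdot(\hat g-(y,s))}{\Gamma_y(\hat g)}=-\frac{n\sigma}{\sigma+s}-\frac{s\,|b-y|^2}{(\sigma+s)(\sigma^2-s^2)}<0. \tag{5.2}$$

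Hence $(y,s)\in S$.

Finally, let $\sigma_-<\sigma_+$, and let $y$ be a boundary point of $B_{\sigma_+}$. For $s$ slightly below $\sigma_+$, any given ball about $y$ meets $B_s$, because $B$ is convex. It also meets the complement of $B_s$, because $B$ is closed. So it meets the boundary of $B_s$. Since $S$ is closed, $(y,\sigma_+)\in S$. *Q.E.D.*

We have not found a comparable description for Gaussian noise with a general control cost.

## 6. The finite control problem over several stages

Let $\xi_i=(Z_1^i,\cdots,Z_N^i)$, $i=0,\cdots,k-1$, be independent copies of the vector constructed in Theorem 3.1 under condition (ii). Let $u_i\in\{1,\cdots,N\}$ be measurable over $\mathscr B_i=\mathscr B(\xi_0,\cdots,\xi_{i-1})$. With $X_0$ fixed, consider the system and cost

$$X_{i+1}=X_i+\mu_i(X_i)+Z_{u_i}^i,\qquad E\Big[\sum_{i=0}^{k-1}\big(\ell_i(X_i)+c_{u_i}\big)+\varphi(X_k)\Big]. \tag{6.1}$$

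Assume that $\mu_i$, $\ell_i$ and $\varphi$ have bounded continuous derivatives. No convexity is assumed. Define the adjoint variables and the Hamiltonians by

$$p_k=-\varphi'(X_k),\qquad p_i=(1+\mu_i'(X_i))p_{i+1}-\ell_i'(X_i),\qquad H_i(v)=E[p_{i+1}Z_v^i\mid\mathscr B_i]-c_v.$$

THEOREM 6.1. *For an optimal control of* (6.1)*, each $u_i$ maximizes $H_i$ with probability* 1*. If $c\equiv0$, every control with this property is optimal.*

PROOF. Put $V_k=\varphi$ and

$$Q_i(x,v)=c_v+EV_{i+1}(x+\mu_i(x)+Z_v),\qquad V_i(x)=\ell_i(x)+\min_vQ_i(x,v).$$

The $V_i$ are Lipschitz. A control is optimal exactly when, for each $i$, $u_i$ minimizes $Q_i(X_i,\cdot)$ with probability 1.

Suppose that a control has this minimizing property at all stages after $i$. Replace $X_{i+1}$ by $x$, leave the random variables $u_{i+1},\cdots,u_{k-1}$ unchanged, and integrate the remaining cost over $\xi_{i+1},\cdots,\xi_{k-1}$. Call the result $W(x)$. It is continuously differentiable and, with probability 1,

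$$W\ge V_{i+1},\qquad W(X_{i+1})=V_{i+1}(X_{i+1}),\qquad W'(X_{i+1})=-E[p_{i+1}\mid\mathscr B_{i+1}].$$

Since $X_{i+1}$ has a density, $V_{i+1}$ is differentiable at $X_{i+1}$ with probability 1. Its derivative there must equal $W'(X_{i+1})$. Now apply (3.1), conditionally on $\mathscr B_i$, to the Lipschitz function $V_{i+1}(X_i+\mu_i(X_i)+\cdot)$. As in (3.8), this gives

$$H_i(u_i)-H_i(v)=a_{u_iv}\,[Q_i(X_i,v)-Q_i(X_i,u_i)]+\delta|c_v-c_{u_i}|. \tag{6.2}$$

For an optimal control, (6.2) holds at every stage and its right side is nonnegative. This proves the first assertion. If $c\equiv0$, then (6.2) shows that a $u_i$ which maximizes $H_i$ also minimizes $Q_i(X_i,\cdot)$. Backward induction from $i=k-1$ proves the second. *Q.E.D.*

## REFERENCES

[1] V. I. ARKIN and I. V. EVSTIGNEEV, *Stochastic Models of Control and Economic Dynamics*, London, Academic Press, 1987.

[2] E. BISHOP and K. DE LEEUW, "The representations of linear functionals by measures on sets of extreme points," *Ann. Inst. Fourier*, Vol. 9 (1959), pp. 305–331.

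[3] L. H. Y. CHEN and A. RÖLLIN, "Stein couplings for normal approximation," arXiv:1003.6039, 2010.

[4] P. COURRÈGE, "Sur la forme intégro-différentielle des opérateurs de $C_k^\infty$ dans $C$ satisfaisant au principe du maximum," *Séminaire Brelot–Choquet–Deny*, Vol. 10 (1965–1966), exposé 2.

[5] P. DIACONIS and S. ZABELL, "Closed form summation for classical distributions: variations on a theme of de Moivre," *Statist. Sci.*, Vol. 6 (1991), pp. 284–302.

[6] B. DONG, T. NIE, and Z. WU, "Maximum principle for discrete-time stochastic control problem of mean-field type," *Automatica*, Vol. 144 (2022), 110497.

[7] H. HALKIN, "A maximum principle of the Pontryagin type for systems described by nonlinear difference equations," *SIAM J. Control*, Vol. 4 (1966), pp. 90–111.

[8] J. M. HOLTZMAN, "Convexity and the maximum principle for discrete systems," *IEEE Trans. Automatic Control*, Vol. 11 (1966), pp. 30–35.

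[9] L. HÖRMANDER, *The Analysis of Linear Partial Differential Operators I*, Berlin, Springer, 1983.

[10] B. F. JONES, JR., "An approximation theorem of Runge type for the heat equation," *Proc. Amer. Math. Soc.*, Vol. 52 (1975), pp. 289–292.

[11] B. MALGRANGE, "Existence et approximation des solutions des équations aux dérivées partielles et des équations de convolution," *Ann. Inst. Fourier*, Vol. 6 (1956), pp. 271–355.

[12] H. J. KUSHNER, "Necessary conditions for discrete parameter stochastic optimization problems," *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, University of California Press, 1972.

[13] B. S. MORDUKHOVICH, *Variational Analysis and Generalized Differentiation II*, Berlin, Springer, 2006.

[14] S. PENG, "A general stochastic maximum principle for optimal control problems," *SIAM J. Control Optim.*, Vol. 28 (1990), pp. 966–979.

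[15] C. STEIN, *Approximate Computation of Expectations*, Hayward, Institute of Mathematical Statistics, 1986.

[16] W. VERVAAT, "On a stochastic difference equation and a representation of non-negative infinitely divisible random variables," *Adv. Appl. Probab.*, Vol. 11 (1979), pp. 750–783.

[17] Z. WU and F. ZHANG, "Maximum principle for discrete-time stochastic optimal control problem and stochastic game," *Math. Control Relat. Fields*, Vol. 12 (2022), pp. 475–493.
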